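# How Many Worker Steps Can a Master Step Pay For? An Exact Threshold for Hierarchical Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical online convex optimization (HiOCO), a master takes $J_{\rm r}\ge1$ gradient steps on a non-separable cost. Then $C$ workers take $J_{\rm l}$ steps in parallel, each on its own block with the other blocks frozen. The known regret bounds treat the error caused by this freezing as a given quantity, so they leave open whether HiOCO converges even when the data never change. For $C\ge3$, we prove that it converges on every smooth strongly convex problem, with any step size up to $1/L$, if and only if $(C-2)(J_{\rm l}-2)\le CJ_{\rm r}$. The condition number plays no role. Within this threshold, we bound the dynamic regret using only the variation and inaccuracy of the data. Beyond it, the regret can be linear with constant, exact data. Two workers obey a different law: $J_{\rm l}<8J_{\rm r}$ is sufficient, and the constant $8$ cannot be increased.

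## I. Introduction

Networked systems often have to make a joint decision while each node sees only its own current data. The HiOCO algorithm of Wang, Liang, Dong, Boudreau, and Abou-zeid [1] addresses this with two levels of computation. A master improves a delayed decision by $J_{\rm r}$ full gradient steps. Each worker then adjusts its own block by $J_{\rm l}$ steps that use its fresher data.

The two kinds of steps enter the bounds of [1] only through the sum $J_{\rm l}+J_{\rm r}$, yet they act differently. Since a worker cannot see the others move, several workers may correct the same error and overshoot together. In [1], this effect is part of an accumulated gradient error $\Delta_T$, which is left unbounded and need not be small even in a constant environment.

We therefore ask how many worker steps each master step can compensate for. A master step may reduce the error by only a fraction $\mu/L$, so one might expect the answer to deteriorate with the condition number. We show that it does not. Our contributions are the following.

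- **An exact threshold.** For $C\ge3$, HiOCO converges on all static problems if and only if $(C-2)(J_{\rm l}-2)\le CJ_{\rm r}$. Two worker steps are free, and each master step pays for $C/(C-2)$ more. This holds for arbitrary convex local constraints.
- **Regret bounds that depend only on the data.** The cost need not decrease from one round to the next, but we show that its Moreau envelope contracts. This gives dynamic regret bounds with no term for the frozen blocks, throughout the convergent range.
- **A separate law for two workers.** The ratio $C/(C-2)$ suggests that two workers may take unlimited steps. The true asymptotic ratio is $8$, and the obstruction is a rotating orbit of period three.

Section II reviews earlier work, and Section III sets up the problem. Section IV treats $C\ge3$, Section V treats $C=2$, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

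### A. Centralized and Hierarchical OCO

Dynamic regret in online convex optimization (OCO) goes back to [2]. For smooth strongly convex costs, [3] and [4] bound it using the fact that each gradient step contracts the distance to the minimizer. The analysis in [1] extends this argument to delayed and inexact gradients. The same architecture was later applied to cooperative precoding [5], [6]. Near our threshold a worker phase can move far away from the minimizer, so we analyze whole phases instead of single steps.

### B. Parallel Block Updates

Repeated local steps with frozen blocks also occur in vertical federated learning [7]–[9]. Those analyses allow non-convex and stochastic costs, and they control staleness by shrinking the step size as the number of local steps grows. For instance, [9, Theorem 1] needs a step size of at most $1/(16LJ_{\rm l})$. Parallel coordinate and additive Schwarz methods damp the combined update instead [10], [11]. HiOCO uses neither device. We know of no earlier result that determines how many full gradient steps can replace them. Table I gives a comparison.

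**Table I. Treatment of the error caused by frozen blocks**

| Reference | Mechanism | Requirement |
|---|---|---|
| [1] | Error kept in the bound | Sublinear accumulated gradient error |
| [7], [9] | Small steps | Step size $\mathcal O(1/J_{\rm l})$ |
| [10], [11] | Damping | Update scaled according to the coupling |
| This work, $C\ge3$ | Master steps | $(C-2)(J_{\rm l}-2)\le CJ_{\rm r}$, necessary and sufficient |
| This work, $C=2$ | Master steps | $J_{\rm l}<8J_{\rm r}$, with optimal constant |

### C. Tight Analysis of Gradient Methods

Non-monotone progress and overshoot are familiar from gradient descent with long steps [12], [13]. A worker phase differs from a long step because its displacement need not be parallel to the gradient. Our Lemma 1 collects inequalities that are known in substance [14], and Lemma 2 adapts potential arguments of the kind used in [14], [15]. The idea of building a counterexample from a cycle on roots of unity comes from work on the heavy-ball method [16].

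## III. System Model and Problem Formulation

### A. System Model

Worker $c\in\{1,\dots,C\}$ controls a block $x^c$ in a compact convex set $\mathcal X^c$. Let $\mathcal X=\prod_c\mathcal X^c$. The cost in slot $t$ is $f_t(x)=f(d_t,x)$, where $d_t=(d_t^c)_c$ is the data.

Let $\tau\ge1$ be the total delay. The master holds an estimate $\hat d_{t-\tau}$, which defines a cost $\hat f_t$. Worker $c$ replaces the $c$-th part of this estimate by its latest local data, which defines a cost $f_t^{(c)}$. Local data may themselves be delayed, as in [1, Section V].

Write $n=J_{\rm r}\ge1$, $m=J_{\rm l}\ge1$, and $q=1/C$. The decisions $x_1,\dots,x_\tau\in\mathcal X$ are arbitrary. For $t>\tau$, HiOCO proceeds as follows.

1. The master takes $n$ projected gradient steps on $\hat f_t$, starting from $x_{t-\tau}$. Call the result $y$.
2. Each worker $c$ takes $m$ projected gradient steps on $f_t^{(c)}(\cdot,y^{-c})$, starting from $y^c$. It executes the result $x_t^c$.

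Here $y^{-c}$ denotes the other blocks of $y$, and all steps have size $1/\alpha$.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex and $L$-smooth on the whole space, with $0<\mu\le L\le\alpha$. The set $\mathcal X$ has diameter at most $R$, and $\|\nabla f_t\|\le D$ on $\mathcal X$.

These are the assumptions of [1], except that [1] imposes strong convexity and smoothness only on $\mathcal X$. Dividing all costs by $\alpha$, we take $\alpha=1$ from now on.

### B. Problem Formulation

An instance is *static* if $f_t=\hat f_t=f_t^{(c)}=f$ for all $t$ and $c$. We call $(n,m)$ **safe** for $C$ workers if $x_t$ converges to the minimizer of $f$ over $\mathcal X$ for every static instance satisfying Assumption 1 and every initialization. Our goal is to find the safe pairs and bound their regret on general instances.

### C. Performance Metric and Measure of Variation

With $x_t^\star=\arg\min_{\mathcal X}f_t$, the dynamic regret is $\mathrm{RE}_T^{\rm d}=\sum_{t=1}^T(f_t(x_t)-f_t(x_t^\star))$. For $t>\tau$, define

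$$e_t=\max_{h\in\{f_{t-\tau},\,\hat f_t,\,f_t^{(1)},\dots,f_t^{(C)}\}}\ \max_{x\in\mathcal X}\|\nabla h(x)-\nabla f_t(x)\|.$$

Let $\Lambda_T=\sum_{t=\tau+1}^Te_t$ and $\Lambda_{2,T}=\sum_{t=\tau+1}^Te_t^2$. Both gradients in $e_t$ are evaluated at the same point. These measures therefore depend only on the data, and they vanish on static instances.

In contrast, the measure $\Delta_T$ of [1] must also cover the frozen blocks. For a static quadratic whose Hessian has off-diagonal block part $H_{\rm off}$, they contribute $\max_{x\in\mathcal X}\|H_{\rm off}(x-y)\|$ in each slot. If $H_{\rm off}\ne0$ and $\mathcal X$ has interior, then $\Delta_T$ is linear in $T$.

## IV. The Exchange Rate Between Master and Worker Steps

### A. Contraction of the Moreau Envelope

Fix a static instance with minimum value $f^\star$. Let $\mathcal M$ and $\mathcal W$ denote the master and worker phases, so that $x_t=\mathcal W(\mathcal M(x_{t-\tau}))$. For $x\in\mathcal X$, let $N(x)$ be the normal cone of $\mathcal X$, and define

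$$\delta_h(x)=\min_{v\in N(x)}\|\nabla h(x)+v\|,\qquad E_S(x)=\min_{w\in\mathcal X}\Big\{2f(w)+\frac{\|x-w\|^2}{S}\Big\}.$$

Thus $E_S$ is twice the Moreau envelope of the constrained cost. It is non-increasing in $S>0$.

**Lemma 1.** Let $h$ be $1$-smooth and $\mu$-strongly convex, with $\mu\ge0$. For $x\in\mathcal X$, set $x^+=\mathcal P_{\mathcal X}(x-\nabla h(x))$, $G=x-x^+$, and $\tilde g=G-\nabla h(x)+\nabla h(x^+)$. Then, for all $w\in\mathcal X$,

$$\langle\nabla h(x)-G,\,w-x^+\rangle\ge0,\tag{1}$$

$$\delta_h(x^+)\le\|\tilde g\|\le\|G\|\le\delta_h(x),\tag{2}$$

$$2h(x^+)+\delta_h(x^+)^2+\|x^+-w\|^2\le2h(w)+(1-\mu)\|x-w\|^2.\tag{3}$$

*Proof:* See Appendix A.

The master converts a bound on the envelope into a bound on the cost and its gradient.

**Lemma 2.** Let $z\in\mathcal X$ and $y=\mathcal M(z)$. For every $S\ge n$,

$$2f(y)+\Big(2n-S+\frac{\mu}{8S}\Big)\delta_f(y)^2\le E_S(z).$$

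*Proof:* See Appendix A.

For the workers we need a conversion in the opposite direction. Call $(S,\theta)$, with $S>0$ and $0\le\theta\le S$, a *certificate* if every static instance satisfies

$$E_S(\mathcal W(y))\le2f(y)+\theta\,\delta_f(y)^2\qquad\text{for all }y\in\mathcal X.\tag{4}$$

The next lemma is the main technical step.

**Lemma 3.** If $m\le3$, then $(1,1)$ is a certificate. If $C\ge3$ and $k=m-2\ge2$, then a certificate is given by

$$S=(1-q)k-q,\qquad\theta=(1-3q)k+q.$$

*Proof:* See Appendix B.

**Lemma 4.** Let $(S,\theta)$ be a certificate with $S+\theta\le2n$. Define

$$\bar S=\max\{S,n\},\qquad\gamma=2n-\bar S-\theta+\frac{\mu}{8\bar S},\qquad\varrho=\sqrt{\frac{1+\theta\mu}{1+(\theta+\gamma)\mu}}.$$

Then $\varrho<1$, and $V=E_{\bar S}-2f^\star$ satisfies $V(\mathcal W(\mathcal M(z)))\le\varrho^2V(z)$ for all $z\in\mathcal X$.

*Proof:* Since $\theta\le S$ and $S+\theta\le2n$, we have $\theta\le n$ and $\bar S+\theta\le2n$. Hence $\gamma>0$. Put $y=\mathcal M(z)$, $\delta=\delta_f(y)$, and $v=2(f(y)-f^\star)+\theta\delta^2$. By (4), $V(\mathcal W(y))\le v$. By Lemma 2, $v+\gamma\delta^2\le V(z)$. Strong convexity gives $2(f(y)-f^\star)\le\delta^2/\mu$, so $\delta^2\ge\mu v/(1+\theta\mu)$. Therefore $v\le\varrho^2V(z)$. ∎

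### B. The Threshold and Dynamic Regret Bounds

**Theorem 5.** For $C\ge3$, the pair $(J_{\rm r},J_{\rm l})$ is safe if and only if

$$(C-2)(J_{\rm l}-2)\le C\,J_{\rm r}.\tag{5}$$

If (5) holds, the certificate of Lemma 3 satisfies $S+\theta\le2n$, and convergence is geometric. If (5) fails, there is a static instance with scalar blocks on which $\mathrm{RE}_T^{\rm d}\ge Cn(T-\tau)$ for a nonempty open set of initializations.

*Proof:* See Appendix C.

**Theorem 6.** Suppose that there is a certificate with $S+\theta\le2n$, as is the case under (5). Take $\bar S$ and $\varrho$ from Lemma 4, and let $B=n+m(n+1)\sqrt C+2/\sqrt\mu$. Under Assumption 1, HiOCO satisfies both

$$\mathrm{RE}_T^{\rm d}\le\frac{D\sqrt{\bar S+1/\mu}}{1-\varrho}\,(\tau R+B\Lambda_T)$$

and

$$\mathrm{RE}_T^{\rm d}\le\frac12\sum_{t=1}^T\|\nabla f_t(x_t^\star)\|^2+\frac{\bar S+1/\mu}{(1-\varrho)^2}\,(\tau R^2+B^2\Lambda_{2,T}).$$

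*Proof:* See Appendix D.

### C. Discussion on the Threshold

Suppose that $\nabla_xf(d,x)$ is Lipschitz in $d$, uniformly on $\mathcal X$. Under (5), Theorem 6 and the triangle inequality give

$$\mathrm{RE}_T^{\rm d}=\mathcal O\Big(\tau+\tau\sum_t\|d_t-d_{t-1}\|+\sum_t\|d_t-\hat d_t\|\Big).$$

By Theorem 5, no bound of this form holds when (5) fails. Thus (5) also characterizes the pairs for which the regret is controlled by the data.

**Remark 1.** Reducing the common step size by a fixed factor does not improve the exchange rate. For any fixed $\alpha/L\ge1$, Appendix C gives a non-convergent instance whenever $(1-2/C)J_{\rm l}>J_{\rm r}+2\alpha/L$. Only the number of free steps can increase.

**Remark 2.** Unconstrained quadratics do not reveal the threshold. For Hessian $H$, a round multiplies the error by $(I-PH)Q$, where $Q=(I-H)^n$ and $P$ is block diagonal with blocks $\sum_{j<m}(I-H_{cc})^j$. This product has the same eigenvalues as $Q^{1/2}(I-H^{1/2}PH^{1/2})Q^{1/2}$. Since $0\preceq P\preceq mI$, the latter matrix lies between $Q(I-mH)$ and $Q$. Moreover,

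$$\max_{\lambda\ge0}\,(m\lambda-1)e^{-n\lambda}=(m/n)\,e^{-1-n/m}<1\qquad\text{if }m\le3.5n.$$

So all such quadratics converge when $m\le3.5n$. With ten workers and two master steps, they tolerate seven worker steps, although only four are safe.

## V. Extension to Two Worker Nodes

Condition (5) is vacuous for $C=2$, and the coefficient $1-3q$ in Lemma 3 becomes negative. Two workers are nevertheless subject to a finite exchange rate.

**Theorem 7.** Let $C=2$.

i) The pair $((m+1)/4,\,0)$ is a certificate. Hence, if $J_{\rm l}<8J_{\rm r}$, then $(J_{\rm r},J_{\rm l})$ is safe and Theorem 6 applies.

ii) For every $\rho>8$, there is $n_0$ such that every pair with $J_{\rm r}\ge n_0$ and $J_{\rm l}\ge\rho J_{\rm r}$ is unsafe. Specifically, on some static instance with blocks in $\mathbb R^4$, the map $\mathcal W\circ\mathcal M$ has an orbit of period three, along which the regret is linear.

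*Proof:* See Appendix E.

The asymptotic number of worker steps per master step is therefore

| $C$ | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Exchange rate | $8$ | $3$ | $2$ | $5/3$ | $3/2$ | $\to1$ |

## VI. Conclusions

We have determined how much master computation HiOCO needs to absorb the overshoot of its workers. The amount is linear in the number of worker steps and independent of the condition number. Once it is provided, the dynamic regret is controlled by the data alone. The threshold is exact for every $C\ge3$. For $C=2$, the smallest unsafe $J_{\rm l}$ is $(8+o(1))J_{\rm r}$, and the lower-order term remains open. We have not optimized the constants in Theorem 6.

## Appendix A: Proofs of Lemmas 1 and 2

Every convex $1$-smooth function $h$ satisfies [17, Theorem 2.1.5]

$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\tfrac12\|\nabla h(x)-\nabla h(x')\|^2.\tag{6}$$

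This implies cocoercivity, $\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\|\nabla h(x)-\nabla h(x')\|^2$. In particular, $I-\nabla h$ is nonexpansive.

*Proof of Lemma 1:* The optimality condition of the projection is $G-\nabla h(x)\in N(x^+)$. This gives (1) and the first inequality in (2). The second follows from nonexpansiveness of $I-\nabla h$. For $v\in N(x)$ we have $\langle v,G\rangle\ge0$, so (1) with $w=x$ yields $\langle\nabla h(x)+v,G\rangle\ge\|G\|^2$. This gives the third.

Strong convexity and (1) give

$$h(w)\ge h(x)-\langle\nabla h(x),G\rangle+\langle G,w-x^+\rangle+\tfrac\mu2\|x-w\|^2.$$

By (6),

$$h(x)-\langle\nabla h(x),G\rangle\ge h(x^+)+\langle\tilde g-G,G\rangle+\tfrac12\|G-\tilde g\|^2=h(x^+)+\tfrac12\|\tilde g\|^2-\tfrac12\|G\|^2.$$

Combining these with $\|x-w\|^2=\|G\|^2-2\langle G,w-x^+\rangle+\|x^+-w\|^2$ proves (3). ∎

Taking $w=x$ in (3) gives

$$2h(x)-2h(x^+)\ge\|G\|^2+\delta_h(x^+)^2.\tag{7}$$

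*Proof of Lemma 2:* Let $z_0=z,\dots,z_n=y$ be the master's iterates. Fix $w\in\mathcal X$, and put $\delta=\delta_f(y)$, $r=\|y-w\|$, and $\lambda=S-n$. By (2) and (7),

$$\delta_f(z_i)\ge\delta,\qquad f(z_i)\ge f(y)+(n-i)\delta^2,\qquad\|z_{n-1}-w\|\ge(\delta-r)_+.$$

Summing (3) over the $n$ steps therefore gives

$$2n(f(y)-f(w))+n^2\delta^2+r^2+\mu(\delta-r)_+^2\le\|z-w\|^2.$$

Strong convexity gives $2\lambda(f(y)-f(w))\le2\lambda\delta r-\lambda\mu r^2$. Adding the two inequalities, we obtain

$$2S(f(y)-f(w))+(n^2-\lambda^2)\delta^2+\big[(r-\lambda\delta)^2+\lambda\mu r^2+\mu(\delta-r)_+^2\big]\le\|z-w\|^2.$$

If $\lambda\le1/2$, the first and third terms in the bracket sum to at least $\mu\delta^2/8$, because $\mu\le1$. If $\lambda\ge1/2$, the second and third sum to at least $\mu\delta^2/3$. Now use $n^2-\lambda^2=S(2n-S)$, divide by $S$, and minimize over $w$. ∎

## Appendix B: Proof of Lemma 3

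Fix $y\in\mathcal X$ and put $\delta=\delta_f(y)$. Write $x^{[c]}=(x^c,y^{-c})$, and define

$$\Psi(x)=\sum_c\big(f(x^{[c]})-f(y)\big).$$

This function is separable, convex, and $1$-smooth, with $\Psi(y)=0$ and $\nabla\Psi(y)=\nabla f(y)$. Together, the workers run projected gradient descent on $\Psi$. In this appendix, denote their iterates by $x_0=y,\dots,x_m=\mathcal W(y)$. Let

$$G_j=x_j-x_{j+1},\qquad u_j=y-x_j,\qquad M_j=u_j/j.$$

By (2), $\delta\ge\|G_0\|\ge\|G_1\|\ge\cdots$, and so $\|M_j\|\le\delta$.

**Step 1: The case $m\le3$.** The first step is also a projected gradient step on $f$, so $f(x_1)\le f(y)$. Let $\tilde g$ be the vector of Lemma 1 for the first step on $\Psi$. Then $\nabla f(y)=\nabla\Psi(x_1)+G_0-\tilde g$, and (1) and (2) give

$$\langle\nabla f(y),G_0\rangle\ge\|G_0\|^2,\qquad\langle\nabla f(y),G_1\rangle\ge\|G_1\|^2+\langle G_0,G_1\rangle-\|G_0\|\|G_1\|.$$

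Smoothness now yields $f(x_2)\le f(y)-\frac12(\|G_0\|-\|G_1\|)^2$. Thus $w=x_{\min\{m,2\}}$ has $f(w)\le f(y)$ and $\|x_m-w\|\le\delta$, which proves (4) for $(1,1)$.

From now on, $k=m-2\ge2$ and $q\le1/3$.

**Step 2: Coupling the workers.** For $x\in\mathcal X$, put $u=y-x$, $\bar g=q\sum_c\nabla f(x^{[c]})$, and $\eta=\bar g-\nabla\Psi(x)$. The points $x^{[c]}$ have mean $y-qu$. For any vector $d$, convexity and smoothness give

$$f(y-qu-d)\le q\sum_cf(x^{[c]}-d)\le f(y)+q\Psi(x)-\langle\nabla\Psi(x)+\eta,d\rangle+\tfrac12\|d\|^2.\tag{8}$$

Summing cocoercivity over all pairs of the points $x^{[c]}$ gives

$$\langle\eta,u\rangle=\sum_c\langle\nabla f(x^{[c]})-\bar g,\,x^{[c]}-y\rangle\ge\sum_c\|\nabla f(x^{[c]})-\bar g\|^2\ge\frac{\|\eta\|^2}{1-q}.\tag{9}$$

To see the last inequality, fix a block $l$. The $l$-th blocks of the $C$ vectors $\nabla f(x^{[c]})-\bar g$ sum to zero, and one of them equals $-\eta^l$. Their squared norms thus sum to at least $(1+\frac1{C-1})\|\eta^l\|^2$.

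**Step 3: A reference point.** Let $\nu=2-q$. For $j\in\{k,k+1\}$, set

$$w_j=y-qu_j-\nu M_{j+1}.$$

Since $q+\nu/(j+1)\le1$, this is a convex combination of $y$, $x_j$, and $x_{j+1}$, so it is feasible.

Apply (8) with $x=x_j$ and $d=\nu M_{j+1}$. By (1) with $w=y$, we have $\langle\nabla\Psi(x_j),M_{j+1}\rangle\ge\langle G_j,M_{j+1}\rangle$. Also $jM_{j+1}=u_j+(G_j-M_{j+1})$, so (9) gives

$$-j\langle\eta,M_{j+1}\rangle\le-\frac{\|\eta\|^2}{1-q}+\|\eta\|\,\|G_j-M_{j+1}\|\le\frac{1-q}4\|G_j-M_{j+1}\|^2.$$

Consequently,

$$f(w_j)\le f(y)+q\Psi(x_j)-\nu\langle G_j,M_{j+1}\rangle+\frac{\nu^2}2\|M_{j+1}\|^2+\frac{\nu(1-q)}{4j}\|G_j-M_{j+1}\|^2.\tag{10}$$

By (2) and (7),

$$\begin{aligned}\Psi(x_k)+\Psi(x_{k+1})&\le\|G_0\|^2-2\sum_{j<k}\|G_j\|^2-\tfrac32\|G_k\|^2-\tfrac12\|G_{k+1}\|^2\\&\le\delta^2-2k\|M_k\|^2-\tfrac12\|G_k\|^2-\tfrac32\|G_{k+1}\|^2.\end{aligned}\tag{11}$$

Put $M=M_{k+1}$, $a=G_k-M$, $b=G_{k+1}-M$, and $s=1/m\le1/4$. Then $M_k=M-a/k$ and $M_m=M+sb$. For $w=(w_k+w_{k+1})/2$ and $S=(1-q)k-q$, we have

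$$w-x_m=\big(S+\tfrac{3q}2\big)M+\tfrac q2a+\big(1-\tfrac{\nu s}2\big)b.$$

Use this $w$ in the definition of $E_S$. From $2f(w)\le f(w_k)+f(w_{k+1})$, (10), and (11), we get

$$E_S(x_m)\le2f(y)+q\delta^2+Q(q),\tag{12}$$

where

$$\begin{aligned}Q(q)={}&-q\Big(2k\|M-a/k\|^2+\tfrac12\|M+a\|^2+\tfrac32\|M+b\|^2\Big)\\&-\nu\big(\langle M+a,M\rangle+\langle M+b,M+sb\rangle\big)+\frac{\nu^2}2\big(\|M\|^2+\|M+sb\|^2\big)\\&+\frac{\nu(1-q)}4\Big(\frac{\|a\|^2}k+s(1-s)\|b\|^2\Big)+\frac1S\Big\|\big(S+\tfrac{3q}2\big)M+\tfrac q2a+\big(1-\tfrac{\nu s}2\big)b\Big\|^2.\end{aligned}$$

**Step 4: Reduction to two endpoints.** Hold $M,a,b,k$ fixed and regard $q$ as a real variable in $[0,1/3]$. Both $\nu$ and $S>0$ are affine in $q$. The functions $\nu^2$ and $\nu(1-q)$ are convex. So is the last term, being the squared norm of an affine function divided by a positive affine function. Hence $Q$ is convex, and it suffices to bound it at the endpoints.

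At $q=0$, expansion gives

$$Q(0)=k\|M_k\|^2-\frac{\|a\|^2}{2k}-(1-s)\Big(\frac{3s}2-\frac{1-s}k\Big)\|b\|^2\le k\delta^2,$$

because $(1-s)/k=s(k+1)/k\le3s/2$.

At $q=1/3$, put $p=3/(2k-1)$ and $r=6-5s$. Expansion gives

$$\begin{aligned}-36\,Q(1/3)={}&20\|M\|^2+12\langle M,a\rangle+(24+20s)\langle M,b\rangle+(6+14/k)\|a\|^2\\&+(18+50s-40s^2)\|b\|^2-p\|3M+a+rb\|^2.\end{aligned}$$

The matrix of this quadratic form in $(M,a,b)$ is

$$\begin{pmatrix}20-9p&6-3p&12+10s-3pr\\6-3p&6+14/k-p&-pr\\12+10s-3pr&-pr&18+50s-40s^2-pr^2\end{pmatrix}.$$

For $k\ge2$, we have $s\le p\le\min\{4s,2/k\}\le1$ and $19/4\le r\le6$. The $(1,2)$ entry is therefore positive. The $(1,3)$ entry is at least $12-62s+60s^2$, which is positive for $s\le1/4$. In the three rows, the diagonal entry minus the absolute values of the other entries is, respectively,

$$\begin{aligned}&2-10s+3p(r-2)\ge2-\tfrac74s>0,\\&14/k-p(r-2)\ge6/k>0,\\&6+40s-40s^2-pr(r-2)\ge6-56s+160s^2-100s^3\ge6-56s+135s^2>0.\end{aligned}$$

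The last quadratic is positive because $56^2<4\cdot6\cdot135$. By diagonal dominance the matrix is positive definite, so $Q(1/3)\le0$.

Convexity now gives $Q(q)\le(1-3q)k\delta^2$. Substituting into (12) proves (4). ∎

## Appendix C: Proof of Theorem 5

**Sufficiency.** For $m\le3$, the certificate has $S+\theta=2\le2n$. For $m\ge4$, it has $S+\theta=2(1-2q)(m-2)$, which is at most $2n$ exactly when (5) holds. Lemma 4 then gives geometric decay of $V(x_t)$. By strong convexity, the minimizer $x^\star$ satisfies

$$V(x)\ge\min_w\Big\{\mu\|w-x^\star\|^2+\frac{\|x-w\|^2}{\bar S}\Big\}=\frac{\|x-x^\star\|^2}{\bar S+1/\mu}.\tag{13}$$

Hence $x_t\to x^\star$ geometrically.

**Necessity.** If (5) fails, then $m\ge4$, and integrality gives $(1-2q)(m-2)\ge n+q$. Let $h$ be the Huber function, defined by $h(0)=0$ and $h'(v)=\max\{-1,\min\{v,1\}\}$. With scalar blocks and $\bar x=q\sum_cx^c$, set

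$$f(x)=(1-\mu)\,C\,h(\bar x)+\tfrac\mu2\|x\|^2,\qquad\xi=1+q(m-3),\qquad K=\xi+n,\qquad\mathcal X^c=[-K,K].$$

This cost is even, $1$-smooth, and $\mu$-strongly convex.

First take $\mu=0$, so that every partial derivative equals $h'(\bar x)$. From $K\mathbf1$, the master takes $n$ unit steps to $\xi\mathbf1$. Without projection, each worker then takes $m-2$ steps of length $1$, followed by steps of lengths $1-q$ and $(1-q)^2$. Its endpoint $\zeta=\xi-(m-3q+q^2)$ satisfies

$$\zeta+K=n-(1-2q)(m-2)+q-q^2\le-q^2<0.$$

The worker's partial derivative is positive on all of $[\zeta,\xi]$. With projection, the worker therefore reaches $-K$ and stays there.

These inequalities are strict. They persist for small $\mu>0$ and for all feasible starting points near $K\mathbf1$, so a round maps all such points exactly to $-K\mathbf1$. If $x_1,\dots,x_\tau$ are near $K\mathbf1$, symmetry shows that every later decision is $\pm K\mathbf1$. Each incurs regret at least $C(K-\frac12)\ge Cn$. ∎

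The failure does not depend on the constraints. Without them, a round acts on the diagonal as a continuous odd map $\phi$. For small $\mu$, we have $\phi(K)<-K$ and $\phi(m+n)>-(m+n)$. The intermediate value theorem gives an orbit of period two.

For Remark 1, keep $\alpha=1$ and use $f(x)=(1-\mu/L)(C/L)h(L\bar x)+\frac\mu2\|x\|^2$, with $\xi=1/L+qm$ and $K=\xi+n$. At $\mu=0$, all unprojected steps have length $1$. The same argument applies when $\xi-m<-K$, that is, when $(1-2q)m>n+2/L$.

## Appendix D: Proof of Theorem 6

Let $\Phi_t$ and $V_t$ be the round map and the function $V$ of the static instance with cost $f_t$. We need three perturbation bounds.

First, projected gradient steps on $f_t$ and on its block restrictions are nonexpansive. The master's actual output is thus within $ne_t$ of its output under $f_t$. Each worker's gradient then has error at most $e_t$ from the data, plus $ne_t$ from the changed frozen blocks. Hence

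$$\|x_t-\Phi_t(x_{t-\tau})\|\le\big(n+m(n+1)\sqrt C\big)e_t.$$

Second, let $\beta_t(w)=\sqrt{2(f_t(w)-f_t(x_t^\star))}$. Then

$$\sqrt{V_t(x)}=\min_{w\in\mathcal X}\big\|\big(\beta_t(w),\,(x-w)/\sqrt{\bar S}\big)\big\|.\tag{14}$$

Since $\bar S\ge1$, the function $\sqrt{V_t}$ is $1$-Lipschitz. It vanishes at $x_t^\star$, so it is at most $R$ on $\mathcal X$.

Third, $f_t-f_{t-\tau}$ is $e_t$-Lipschitz on $\mathcal X$, and $\|w-x_t^\star\|\le\beta_t(w)/\sqrt\mu$. It follows that $\beta_t^2\le\beta_{t-\tau}^2+2e_t\beta_t/\sqrt\mu$, and hence $\beta_t\le\beta_{t-\tau}+2e_t/\sqrt\mu$. By (14), $\sqrt{V_t}\le\sqrt{V_{t-\tau}}+2e_t/\sqrt\mu$.

Put $a_t=\sqrt{V_t(x_t)}$. These bounds and Lemma 4 give $a_t\le R$ for $t\le\tau$, and $a_t\le\varrho a_{t-\tau}+Be_t$ afterwards. Taking $\ell_1$ and $\ell_2$ norms over $t\le T$ yields

$$\sum_ta_t\le\frac{\tau R+B\Lambda_T}{1-\varrho},\qquad\sum_ta_t^2\le\frac{\tau R^2+B^2\Lambda_{2,T}}{(1-\varrho)^2}.$$

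The regret in slot $t$ is at most $D\|x_t-x_t^\star\|$. By smoothness, it is also at most $\frac12\|\nabla f_t(x_t^\star)\|^2+\|x_t-x_t^\star\|^2$. Applying (13) proves both claims. ∎

## Appendix E: Proof of Theorem 7

**Claim i).** Use the notation of Appendix B, and let $w=y-u_m/2$. This is the mean of $x_m^{[1]}$ and $x_m^{[2]}$, so $2f(w)\le2f(y)+\Psi(x_m)$. By (2), (7), and the Cauchy–Schwarz inequality,

$$-\Psi(x_m)\ge\tfrac12\|G_0\|^2+\sum_{j=1}^{m-1}\|G_j\|^2\ge\frac{\|u_m\|^2}{m+1}=\frac{\|x_m-w\|^2}{(m+1)/4}.$$

This proves (4). The condition $(m+1)/4\le2n$ is equivalent to $m<8n$.

**Claim ii).** We construct a cycle for a maximum of affine functions, smooth the maximum, and then close the orbit exactly. Throughout, $\mathcal O(1)$ denotes a bound independent of $n$ and $m$.

**Step 1: Geometry.** Identify each block with $\mathbb C^2$, equipped with the real inner product, and let $\omega=e^{2\pi\mathrm i/3}$. Since $\rho>8$, we can choose $\lambda\in(2,\rho)$ with $2\lambda^2<\rho(\lambda-1)$. Put $\ell=\rho-\lambda$. For parameters $\varepsilon,K>0$, define

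$$v=(1,\varepsilon/\rho),\quad g=(-\lambda\omega^2,-\varepsilon),\quad y=\Big(\frac{\ell}{1-\omega},\varepsilon\Big),\quad z=y+g,\quad A=(0,K).$$

Then $y-\rho v=\omega z$. In the intended orbit, the master moves each block from $nz$ to $ny$, and each worker moves its block on to $n\omega z$.

For $H\ge0$ and $\xi^c=x^c-ny$, define the affine functions

$$P^0=\langle g,\xi^1+\xi^2\rangle,\qquad P^1=\langle v,\xi^1\rangle+\langle A,\xi^2\rangle-2H,\qquad P^2=-\rho n\|v\|^2+\langle A,\xi^2\rangle-2H.$$

Let $P^3$ and $P^4$ be $P^1$ and $P^2$ with the blocks exchanged. We call these five the *base pieces*. The ten functions $P^l_i(x)=P^l(\omega^{-i}x)$, $i=1,2$, are the *rotated pieces*.

Let $\Gamma$ consist of the three segments from $n(y,y)$ to $n(z,z)$, $n(\omega z,y)$, and $n(y,\omega z)$. We claim that $\varepsilon$, $K$, and $c_0>0$ can be chosen, independently of $n$ and $H$, so that on $\Gamma$

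$$\text{every rotated piece is at most }\max_lP^l+2H-c_0n.\tag{15}$$

By homogeneity, take $n=1$ and $H=0$. On the three segments, compare with $P^0$, $P^1$, and $P^3$, respectively. It suffices to check strict inequalities at the endpoints, and the third segment follows from the second by symmetry. At $\varepsilon=0$, the values are

| Point | Base piece | $P^0_1$ | $P^0_2$ |
|---|---|---|---|
| $(y,y)$ | $0$ | $-2\lambda\ell$ | $-\lambda\ell$ |
| $(z,z)$ | $2\lambda^2$ | $-2\lambda\ell-\lambda^2$ | $-\lambda\ell-\lambda^2$ |
| $(\omega z,y)$ | $-\rho$ | $2\lambda^2-\rho\lambda$ | $-\lambda\ell-\rho\lambda/2$ |

By the choice of $\lambda$, the base piece is strictly largest in each row. Also $\langle g,v\rangle=\lambda/2>1=\|v\|^2$. Fix $\varepsilon>0$ small enough to preserve these strict comparisons.

At each endpoint, every other rotated piece has a term $\langle\omega^iA,p-\omega^iy\rangle$ with $p\in\{y,z,\omega z\}$. This term is at most $-K\varepsilon$, and the remaining terms do not depend on $K$. Thus (15) holds for large $K$. Enlarging $K$ if necessary, we also have

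$$\langle g,v\rangle>\|v\|^2,\qquad\langle A,v\rangle>\|v\|^2,\qquad\langle A,g\rangle<0.\tag{16}$$

**Step 2: Smoothing.** Let $\sigma(t)=\mathbb E\max_l(t_l+H\zeta_l)$, where the $\zeta_l$ are independent with a fixed smooth even density on $[-\frac12,\frac12]$. This function is convex, and its Hessian is $\mathcal O(1/H)$. An argument more than $H$ below the largest can be deleted without changing $\sigma$ locally. If only one argument remains, $\sigma$ equals that argument.

Let $F$ be $\sigma$ applied to all fifteen pieces, and let $\varphi(\xi^1,\xi^2)$ be $\sigma$ applied to the five base pieces. The slopes do not depend on $n$. We can therefore fix $H$, independently of $n$ and $m$, so that both functions are $\frac12$-smooth.

**Step 3: The worker phase.** Run the workers on $\varphi$ from $\xi=0$. By symmetry, both have the same displacement $-u_j$, where

$$u_0=0,\qquad u_{j+1}=u_j+\nabla_1\varphi(-u_j,0).$$

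This update is nonexpansive. By (16), there is a constant $J$, independent of $n$, with two properties at the point $\xi=(-tv,0)$.

- For $J\le t\le\rho n-J$, the piece $P^1$ exceeds the other four by more than $H$. The update then sends $tv$ to $(t+1)v$.
- For $t=\rho n+J$, the piece $P^2$ exceeds the other four by more than $H$. Then $tv$ is a fixed point.

For $j\le\rho n-2J$, compare $u_j$ with the trajectory $(J+j)v$. Afterwards, compare it with the fixed point. Nonexpansiveness gives, for large $n$,

$$u_j=\min\{j,\rho n\}\,v+\mathcal O(1)\qquad\text{uniformly in }j.\tag{17}$$

**Step 4: Closing the orbit.** Fix a large $n$ and any $m\ge\rho n$. In all pieces, replace the anchor $ny$ by a variable $Y$, and set $f=F+\frac\mu2\|x\|^2$.

Let $-u(Y,\mu)$ be each worker's displacement after $m$ steps from $(Y,Y)$ on $\varphi(x-(Y,Y))+\frac\mu2\|x\|^2$. Let $Z(Y,\mu)$ be the point that $n$ iterations of $p\mapsto(1-\mu)p-g$ carry to $Y$. Both are continuous in $(Y,\mu)$. We seek a solution of

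$$Y-u(Y,\mu)=\omega Z(Y,\mu).\tag{18}$$

At $\mu=0$, this reads $(1-\omega)Y=u_m+n\omega g$. By (17), its solution is $Y_0=ny+\mathcal O(1)$. In general, (18) is equivalent to

$$Y=Y_0+(1-\omega)^{-1}\big[u(Y,\mu)-u_m+\omega(Z(Y,\mu)-Y-ng)\big].$$

As $\mu\to0$, the bracket tends to zero uniformly on the closed unit ball about $Y_0$. Brouwer's theorem gives a solution in that ball for every sufficiently small $\mu\in(0,\frac12)$.

It remains to check that the trajectories just described are the actual trajectories for $f$. For small $\mu$, they lie within $\mathcal O(1)$ of $\Gamma$, and moving the anchor changes each piece by $\mathcal O(1)$. By (15), all rotated pieces can be deleted along them once $n\ge n_0(\rho)$. This verifies the worker phase.

At the master's iterates, $\xi^1=\xi^2=jg+o(1)$ as $\mu\to0$, for $1\le j\le n$. By (16), which implies $\|g\|>\|v\|$, the piece $P^0$ exceeds every other base piece there by at least $2H-o(1)$. So each block of the master follows $p\mapsto(1-\mu)p-g$, as required.

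By (18), one round maps $(Z,Z)$ to $\omega(Z,Z)$. The cost $f$ is $1$-smooth, $\mu$-strongly convex, and invariant under $x\mapsto\omega x$, so its minimizer is $0$. Since the master carries $(Z,Z)$ to $(Y,Y)\ne0$, we have $Z\ne0$. The orbit thus has period three and a constant positive cost gap. Taking each $\mathcal X^c$ to be a ball about $0$ that contains all the iterates completes the proof. ∎
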